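# The implicit prior of the Polya-Gamma Gibbs sampler for logistic regression with separated data

Claude

*Autonomous unpublished manuscript*

**Abstract:** When logistic regression data are separated, a flat prior yields an improper posterior, yet Polson, Scott and Windle's (2013) data augmentation algorithm can still be run. We determine what it computes, for every fixed separated data set whose design matrix has full column rank. The law of the $m$th iterate approaches, in total variation and at a polynomial rate, the posterior obtained by adding $1/(2m)$ successes and $1/(2m)$ failures to each observation. The chain is null recurrent if the cone of separating directions is one-dimensional, and transient otherwise. Even so, averages of the fitted probabilities, of the deviance, and of the linear predictors of the unseparated observations obey central limit theorems (possibly degenerate), and batch means is consistent. The average of a predicted probability fails to converge exactly when the separating directions disagree about the prediction.

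**AMS 2000 subject classifications:** Primary 60J05; secondary 62F15, 62J12.

**Keywords and phrases:** Central limit theorem, data augmentation algorithm, improper posterior, Nash inequality, Polya-Gamma distribution, separation, transience.

## 1. Introduction

Suppose that binary responses $y_1,\dots,y_N$ arise independently from a logistic regression with covariate vectors $x_i\in\mathbb R^p$. With $F(s)=1/(1+e^{-s})$, the likelihood is

$$L(\beta)=\prod_{i=1}^N F(x_i^T\beta)^{y_i}\,[1-F(x_i^T\beta)]^{1-y_i}.$$

Throughout, the matrix $X$ with rows $x_i^T$ has full column rank. Under a flat prior, a standard way to sample the posterior is the data augmentation (DA) algorithm of Polson, Scott and Windle (2013), abbreviated PS&W. Choi and Román (2017) proved that its Markov operator is trace-class in the one-way analysis of variance (ANOVA) model, with the aim of obtaining central limit theorems (CLTs) and valid standard errors. Wang and Roy (2018) then proved geometric ergodicity for general designs.

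Both results require a proper posterior. Propriety fails exactly when the data are separated in the sense of Albert and Anderson (1984); see Chen and Shao (2000). In the one-way model, a single group with constant responses is enough. Both steps of the algorithm remain well defined in this case, so it produces output as usual.

This article identifies that output. Our main result says that, on separated data, the $m$th iterate is asymptotically a draw from the proper distribution

$$\Pi_m(d\beta)\ \propto\ \prod_{i=1}^N F(x_i^T\beta)^{y_i+\frac1{2m}}\,[1-F(x_i^T\beta)]^{1-y_i+\frac1{2m}}\,d\beta . \tag{1}$$

Thus the algorithm supplies a prior of its own, whose weight is the reciprocal of the run length. We also classify the chain as null recurrent or transient, and we show that CLTs and valid standard errors survive for a large class of functions. Finally, (1) also describes the sampler with a proper $\mathrm N_p(0,\tau^2\mathrm{Id})$ prior when $1\ll m\ll\tau$.

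To our knowledge, all that was known about PS&W's chain in this setting is that it is not positive recurrent, with the consequent failure of the usual ergodic theorem (Hobert and Casella, 1998; Athreya and Roy, 2014; Wang and Roy, 2018, Section 4). Gelfand and Sahu (1999) and Meng and van Dyk (1999) showed that part of a Gibbs sampler with an improper target can converge when the impropriety lies in parameters absent from the likelihood. Under separation the likelihood depends on every parameter, and the stable part of the chain need not be Markov.

The prior in (1) is a conjugate prior of Diaconis and Ylvisaker (1979). Rigon and Aliverti (2022) recommend it, with a fixed weight, as a remedy for separation. Our theorem is a sampling counterpart of the implicit bias of gradient descent, which selects a single maximum-margin direction (Soudry et al., 2018; Ji and Telgarsky, 2019). Here the limiting direction is uniform on a polytope. The limit also differs from that of increasingly vague normal priors, which on strictly separated data is a truncated normal distribution (Di Gennaro, Chakraborty and Zhivotovskiy, 2026).

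Section 2 describes separation and the algorithm. Section 3 states the results and proves the main theorem, and Section 4 discusses what remains open. The other proofs are in the Appendices.

## 2. Separation and Polson, Scott and Windle's algorithm

Let $A$ be the matrix with rows $a_i^T=(2y_i-1)x_i^T$, and write $\eta=A\beta$, so that $L(\beta)=\prod_iF(\eta_i)$. Define

$$\mathcal C=\{v\in\mathbb R^p: a_i^Tv\ge0\text{ for all }i\},\qquad \mathcal D=\operatorname{span}\mathcal C,\qquad d=\dim\mathcal D .$$

The data are *separated* if $d\ge1$. This covers complete and quasi-complete separation, and we assume it unless stated otherwise. Since $L$ is bounded below within unit distance of $\mathcal C$, the measure $\nu(d\beta)=L(\beta)\,d\beta$ is infinite.

Let $I$ be the set of indices $i$ such that $a_i^Tv=0$ for all $v\in\mathcal C$, and let $J$ be its complement. Write $\beta=\theta+\gamma$ with $\theta\in\mathcal D$ and $\gamma\in\mathcal D^\perp$. This decomposition is standard (see Geyer, 2009). Put $L_I(\gamma)=\prod_{i\in I}F(a_i^T\gamma)$. We will use the following functions of $\beta$:

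$$V=1-\log L,\qquad W=1+\|X\beta\|_1,\qquad S=\sum_{i\in J}\eta_i,\qquad \delta=\max\Big\{1,\min_{i\in J}\eta_i\Big\}.$$

Also let $H=-\sum_i\log[F(\eta_i)(1-F(\eta_i))]$, so that $\Pi_m$ has density proportional to $Le^{-H/(2m)}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $(X,y)$ and on any fixed exponents.

**Proposition 1.** *We have $\mathcal D=\{v:a_i^Tv=0\text{ for all }i\in I\}$ and $L_I(\gamma)\le e^{-c|\gamma|}$. Moreover, with $\eta_i^-=\max\{-\eta_i,0\}$,*

$$|\gamma|+\sum_i\eta_i^-+\operatorname{dist}(\beta,\mathcal C)+|S-W|+|S-H|\le CV,\qquad V+|\beta|\le CW. \tag{2}$$

*Proof.* Summing elements of $\mathcal C$ gives $v_0\in\mathcal C$ with $a_i^Tv_0>0$ for all $i\in J$. If $a_i^Tv\ge0$ for all $i\in I$, then $v+tv_0\in\mathcal C$ for large $t$, so $v\in\mathcal D$. This proves the first claim. By compactness it also gives $\sum_{i\in I}(a_i^T\gamma)^-\ge c|\gamma|$ on $\mathcal D^\perp$. Hoffman's (1952) error bound states that $\operatorname{dist}(\beta,\mathcal C)\le C\sum_i\eta_i^-$. The rest follows from $s^-\le-\log F(s)\le s^-+1$, the identity $H=\sum_i\eta_i-2\log L$, and the rank condition. $\square$

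Hence $\pi_*(d\gamma)\propto L_I(\gamma)\,d\gamma$ is a probability measure on $\mathcal D^\perp$. It is the flat-prior posterior of the *reduced model*, which uses only the observations in $I$ and has a full-rank design on $\mathcal D^\perp$. If $d=p$, then $d\gamma$ is the unit mass at $0$.

For $t\ge0$, the $\mathrm{PG}(1,t)$ distribution has density $g_t(w)=\cosh(t/2)e^{-t^2w/2}g_0(w)$ on $(0,\infty)$, where $g_0$ is determined by $\int e^{-t^2w/2}g_0(w)\,dw=1/\cosh(t/2)$. PS&W's chain $\Phi=\{\beta^{(m)}\}_{m\ge0}$ moves from $\beta$ to $\beta'$ as follows.

1. Generate independent $w_i\sim\mathrm{PG}(1,|\eta_i|)$, $i=1,\dots,N$. Set $\Omega=\operatorname{diag}(w_1,\dots,w_N)$ and $\Sigma=(A^T\Omega A)^{-1}$.
2. Generate $\beta'\sim\mathrm N_p\big(\tfrac12\Sigma A^T1_N,\ \Sigma\big)$.

These are the two conditional distributions of the non-integrable function

$$q(\beta,w)=L(\beta)\prod_i g_{|\eta_i|}(w_i)=2^{-N}\prod_i e^{\eta_i/2-w_i\eta_i^2/2}g_0(w_i).$$

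Consequently the Markov operator $K$ is a positive, self-adjoint contraction on $L^2(\nu)$, and one step turns a $\nu$-density $u$ into $Ku$. Norms and inner products of functions refer to $\nu$. Let $k_m(\beta'\,|\,\beta)$ be the $m$-step transition density. The function $h_m(\beta,\beta')=k_m(\beta'\,|\,\beta)/L(\beta')$ is symmetric.

## 3. Main results

In all the results of this section, $X$ has full column rank and the data are separated.

**Theorem 1.** *There are constants $C$ and $\alpha\in(0,1)$, depending only on $(X,y)$, such that for all $\beta\in\mathbb R^p$ and $m\ge1$,*

$$\|K^m(\beta,\cdot)-\Pi_m\|_{\mathrm{TV}}\le C\left(\frac{1+\|X\beta\|_1}{m}\right)^{\alpha}.$$

To describe the limit, let $\mathcal P=\{v\in\mathcal C:\|Xv\|_1=1\}$, a polytope of dimension $d-1$. Let $\Theta$ be the product of a $\chi^2_{2d}$ variable and an independent uniform point of $\mathcal P$. Because $\|Xv\|_1=S(v)$ is linear on $\mathcal C$, the density of $\Theta$ on $\mathcal C$ is proportional to $e^{-S(v)/2}$. Let $\Gamma\sim\pi_*$ be independent of $\Theta$, and put

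$$z=\int_{\mathcal C}e^{-S(v)/2}\,dv\int_{\mathcal D^\perp}L_I(\gamma)\,d\gamma .$$

**Corollary 1.** *From every starting point, $(\theta^{(m)}/m,\gamma^{(m)})$ converges in total variation to $(\Theta,\Gamma)$. In particular, $\|X\beta^{(m)}\|_1/m$ converges in distribution to $\chi^2_{2d}$.*

In the one-way ANOVA model, $d$ is the number of groups with constant responses. If such a group has size $n_j$, then $n_j|\beta_j^{(m)}|/m$ converges to $\chi^2_2$, independently across groups. When groups 1 and 2 contain only successes, it follows that

$$\Pr\big(\beta_1^{(m)}>\beta_2^{(m)}\big)\to\frac{n_2}{n_1+n_2}.$$

So a treatment with 100 successes in 100 trials is ranked above a treatment with one success in one trial with limiting probability $1/101$. Under a $\mathrm N_p(0,\tau^2\mathrm{Id})$ prior, the posterior probability of this event tends to $1/2$ as $\tau\to\infty$. The next result shows that the corresponding sampler still gives about $1/101$ when $1\ll m\ll\tau$.

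**Corollary 2.** *Let $K_\tau$ be PS&W's kernel for the $\mathrm N_p(0,\tau^2\mathrm{Id})$ prior, obtained by replacing $\Sigma$ with $(\Sigma^{-1}+\tau^{-2}\mathrm{Id})^{-1}$. For $m\ge W(\beta)$,*

$$\|K_\tau^m(\beta,\cdot)-\Pi_m\|_{\mathrm{TV}}\le C\,(W(\beta)/m)^\alpha+C\,(m/\tau)^2 .$$

Together with Wang and Roy's (2018) theorem for $d=0$, the following result classifies $\Phi$ for every data set on which it is defined.

**Theorem 2.** *For all $\beta$ and $\beta'$, we have $m^dk_m(\beta'\,|\,\beta)\to L(\beta')/z$. If $d=1$, then $\Phi$ is null Harris recurrent. If $d\ge2$, then $\Phi$ is transient and $|\beta^{(m)}|\to\infty$ almost surely.*

Now consider the averages $\bar f_M=M^{-1}\sum_{m=1}^Mf(\beta^{(m)})$. Call a measurable function $f$ *estimable* if there are a measurable $f_*$ on $\mathcal D^\perp$ and constants $C,r$ such that

$$|f_*(\gamma)|\le C(1+|\gamma|)^r,\qquad |f(\beta)-f_*(\gamma)|\le CV^r/\delta .$$

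Every measurable function of $(x_i^T\beta)_{i\in I}$ with polynomial growth is estimable. So are the deviance $-2\log L$ and all Lipschitz functions of the fitted probabilities, because $1-F(\eta_i)\le-\log F(\eta_i)\le CV/\delta$ for $i\in J$.

**Theorem 3.** *Fix any starting point.*

*(a) Let $f$ be estimable, and let $\sigma^2\in[0,\infty)$ be the asymptotic variance of $f_*$ under PS&W's chain for the reduced model. Then*

$$\sqrt M\,(\bar f_M-\pi_*f_*)\xrightarrow{d}\mathrm N(0,\sigma^2).$$

*The batch means estimator based on $n$ batches of length $n$ converges in probability to $\sigma^2$ as $n\to\infty$.*

*(b) Let $x\in\mathbb R^p$ and $f(\beta)=F(x^T\beta)$. If $x^Tv$ does not take both signs on $\mathcal C$, then $f$ is estimable. If it does, then $\bar f_M$ has no limit in probability, but*

$$\frac1{\log M}\sum_{m=1}^M\frac{f(\beta^{(m)})}m\to\Pr(x^T\Theta>0)\quad\text{almost surely.}$$

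The proof of Theorem 1 uses four lemmas, which are established in Appendix A. The first controls how fast the chain spreads.

**Lemma 1.** *(a) We have $KW\le W+C$ and $h_m(\beta,\cdot)\le Ce^{V(\beta)}$. Also, $K^mW^r\le C(W+m)^r$ for each integer $r\ge1$. These bounds hold when $d=0$ as well.*

*(b) There is $\kappa\ge1$ such that $\|h_m(\beta,\cdot)\|_2^2\le Cm^{-d}$ whenever $m\ge\kappa V(\beta)$.*

It is convenient to replace $H$ by the linear function $S$. By (2), there is $t_0\ge1$ such that, for $t\ge t_0$,

$$\max\{Le^{-S/(2t)},\,Le^{-H/(2t)}\}\le C\omega_t,\qquad \omega_t:=e^{-V/2-W/(2t)}. \tag{3}$$

For such $t$, define $Z_t=\int e^{-S/(2t)}d\nu$, $u_t=e^{-S/(2t)}/Z_t$ and $\mu_t=u_t\,\nu$.

**Lemma 2.** *(a) For $r\ge0$, $0\le s<1$ and $t\ge1$, we have $\int V^r(1+W/t)^r\delta^{-s}\omega_t\,d\beta\le Ct^{d-s}$.*

*(b) As $t\to\infty$, $Z_t\sim zt^d$, and the law of $(\theta/t,\gamma)$ under $\mu_t$ converges in total variation to that of $(\Theta,\Gamma)$.*

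*(c) For $m,t\ge t_0$, we have $\|\mu_m-\Pi_m\|_{\mathrm{TV}}\le C/m$ and $\mu_tS=2dt+O(t^{1/2})$.*

The third lemma is the source of the constant in (1). It says that, where $\delta$ is large, $S$ has the drift and variance of a squared Bessel process of dimension $2d$, whatever the design.

**Lemma 3.** *Let $\Delta=S(\beta')-S(\beta)$ be the increment in one step from $\beta$. Uniformly in $\beta$,*

$$E\Delta=2d+O(V^4\delta^{-1/2}),\qquad E\Delta^2=4S+O(V^4W\delta^{-1/2}),\qquad E|\Delta|^3\le CV^6W^{3/2}.$$

**Lemma 4.** *For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $m\ge C_\varepsilon$, $\beta\sim\mu_m$, and $w$ is generated from $\beta$ as in the algorithm, then for all measurable $[0,1]$-valued functions $f$ and $\tilde f$,*

$$\operatorname{Var}f(\beta)\le\varepsilon+C_\varepsilon\,m\,E\big[f(\beta)-\tilde f(w)\big]^2 .$$

*Proof of Theorem 1.* We first show that $K$ carries $\mu_m$ to $\mu_{m+1}$ up to a summable error. We then show that the chain forgets its starting point, and finally obtain a rate.

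*Step 1.* The inequality $e^{-x}\ge1-x+x^2/2-x^3/6$ holds for all real $x$. Since $Ku_m=u_mEe^{-\Delta/(2m)}$, Lemma 3 gives

$$Ku_m\ge u_m\Big(1-\frac dm+\frac S{2m^2}\Big)-Cu_mV^6\Big(\frac{1+W/m}{m\,\delta^{1/2}}+\frac{W^{3/2}}{m^3}\Big).$$

By (3) and Lemma 2, the last term has $\nu$-integral $O(m^{-3/2})$.

Next, $\partial_tu_t=u_t(S-\mu_tS)/(2t^2)$. Differentiating again and using $\mu_tS^2\le Ct^2$ gives $\|\partial_t^2u_t\|_1\le Ct^{-2}$. By Lemma 2(c),

$$\Big\|u_{m+1}-u_m\Big(1-\frac dm+\frac S{2m^2}\Big)\Big\|_1\le Cm^{-3/2}.$$

Both $u_{m+1}$ and $Ku_m$ are probability densities, so

$$\|Ku_m-u_{m+1}\|_1=2\int(u_{m+1}-Ku_m)^+\,d\nu\le Cm^{-3/2}. \tag{4}$$

As $K$ is a contraction on $L^1(\nu)$, it follows that

$$\|K^{m-n}u_n-u_m\|_1\le Cn^{-1/2},\qquad m\ge n\ge t_0. \tag{5}$$

*Step 2.* We claim that for each $\varepsilon>0$ there is $R_\varepsilon$ such that

$$\|h_m(\beta,\cdot)-u_m\|_1\le4\varepsilon\quad\text{whenever }m\ge R_\varepsilon W(\beta). \tag{6}$$

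Write $h_m=h_m(\beta,\cdot)$, and take $n\ge\max\{t_0,W(\beta),\kappa V(\beta)\}$. On the set $\{W\le Rn\}$ we have $u_n\ge ce^{-R/2}n^{-d}$. So for $B\ge1$, Lemma 1 gives

$$\int(h_n-Bu_n)^+d\nu\le\Pr\big(W(\beta^{(n)})>Rn\big)+\int_{W\le Rn}\frac{h_n^2}{Bu_n}\,d\nu\le\frac CR+\frac{Ce^{R/2}}B .$$

Choose $R$ and then $B$, independently of $\beta$ and $n$, so that this is at most $\varepsilon$. Define $[0,1]$-valued functions by

$$f_n=\min\{1,h_n/(Bu_n)\},\qquad f_{j+1}=K(f_ju_j)/Ku_j\quad(j\ge n).$$

By (4) and induction, $\|h_j-Bf_ju_j\|_1\le\varepsilon+CBn^{-1/2}$ for all $j\ge n$. The same bound holds for $|1-B\mu_jf_j|$. Therefore

$$\|h_j-u_j\|_1\le2\varepsilon+CBn^{-1/2}+B\,(\operatorname{Var}_{\mu_j}f_j)^{1/2}. \tag{7}$$

Let $(\beta_0,w,\beta_1)$ be one transition with $\beta_0\sim\mu_j$. Reversibility gives $f_{j+1}(\beta_1)=E[f_j(\beta_0)\,|\,\beta_1]$, so

$$D_j:=E[f_j(\beta_0)-f_{j+1}(\beta_1)]^2=\int f_j^2u_j\,d\nu-\int f_{j+1}^2Ku_j\,d\nu .$$

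These terms telescope up to the errors in (4), and hence $\sum_{j\ge n}D_j\le C$. Thus for any integer $\ell\ge2$, some $j\in[n,\ell n)$ has $jD_j\le C/\log\ell$.

Given $w$, the variables $\beta_0$ and $\beta_1$ are independent. By Jensen's inequality, $D_j\ge E[f_j(\beta_0)-\tilde f(w)]^2$, where $\tilde f(w)=E[f_{j+1}(\beta_1)\,|\,w]$. Apply Lemma 4 with $\varepsilon^2/(2B^2)$ in place of $\varepsilon$. If $\ell$ and $n$ exceed thresholds depending only on $\varepsilon$, the last term of (7) is at most $\varepsilon$ for this $j$. By (5),

$$\|h_m-u_m\|_1\le3\varepsilon+CBn^{-1/2}\quad\text{for all }m\ge\ell n .$$

Since $W\ge1$ and $V\le CW$, taking $n=\lceil R'W(\beta)\rceil$ with $R'=R'(\varepsilon)$ large proves (6).

*Step 3.* We use Hairer and Mattingly's (2011) form of Harris' argument, on geometrically growing time blocks. Fix $C_0>0$ with $KW\le W+C_0$, and put $a=1/(8C_0)$. By (6), there is $R$ such that the $m$-step laws from $\beta$ and $\tilde\beta$ are within $1/4$ in total variation whenever $m\ge R\,[W(\beta)+W(\tilde\beta)]$. Choose an integer $\lambda\ge4$ with $a(\lambda-1)/R\ge3$.

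Let $n\ge\max\{t_0,W(\beta)\}$ and $n_j=\lambda^jn$. Start one chain from $\beta$ at time $0$, and another from $\mu_n$ at time $n$. Couple their transitions from time $n_j$ to time $n_{j+1}$ maximally. Let $Y_j$ be the sum of their values of $W$ at time $n_j$, divided by $n_j$. Let $Q_j=1+aY_j$ if the chains differ at time $n_j$, and $Q_j=0$ otherwise.

Given the past, $Y_{j+1}$ has mean at most $Y_j/\lambda+2C_0$. So, when the chains differ, the conditional mean of $Q_{j+1}$ is at most

$$\tfrac12+\tfrac14aY_j\quad\text{if }Y_j\le(\lambda-1)/R,\qquad\qquad \tfrac54+\tfrac14aY_j\quad\text{otherwise}.$$

In both cases this is at most $Q_j/2$. As $EQ_0\le C$, the chains differ at time $n_j$ with probability at most $C2^{-j}$. Set $\alpha_0=\log2/\log\lambda\le1/2$. Using (5) and Lemma 2(c), we obtain

$$\|K^m(\beta,\cdot)-\Pi_m\|_{\mathrm{TV}}\le C(n/m)^{\alpha_0}+Cn^{-1/2},\qquad m\ge n .$$

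If $m/W(\beta)$ exceeds a large constant, the choice $n=\lceil\sqrt{mW(\beta)}\rceil$ proves the theorem with $\alpha=\alpha_0/2$. Otherwise the bound is trivial. $\square$

Corollary 1 follows at once from Theorem 1 and Lemma 2(b,c).

## 4. Discussion

The standard errors that motivated Choi and Román (2017) remain available under separation for estimable functions, and their target is the posterior of the reduced model. The same fact can hide the problem from a user. Averages of the deviance and the fitted probabilities settle down even when the chain is transient. Predictions on which the separating directions disagree are meanwhile governed by the uniform distribution on $\mathcal P$, which nobody specified.

Our results concern a fixed data set. The constants depend on its geometry, and we have not identified the best exponent $\alpha$. The linear growth of $\beta^{(m)}$ reflects the Polya-Gamma step size, which grows like the square root of the margins. Albert and Chib's (1993) probit sampler takes steps of constant order. There we expect growth of order $\sqrt m$, an implicit normal prior with covariance $2m(X^TX)^{-1}$, and recurrence exactly when $d\le2$. We have not proved this.

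## Appendix A: Proofs of the lemmas

### A.1. One step of the algorithm

For a random quantity $Y$, write $Y=\mathcal O(a)$ if $(E|Y|^r)^{1/r}\le C_ra$ for every $r\ge1$, uniformly in the current state. Such bounds can be multiplied, by Hölder's inequality.

**Lemma 5.** *Let $w\sim\mathrm{PG}(1,t)$ and $b=(\frac12-tw)/\sqrt w$.*

*(a) For $t\ge0$, we have $w=\mathcal O(1)$, $b=\mathcal O(1)$ and $w^{-1/2}=\mathcal O(\sqrt{1+t})$. Also $E(\frac12-tw)=1-F(t)$ and $E[1/(2w)]\le t+C$.*

*(b) For $t\ge1$, we have $(2tw)^{\pm1/2}=1+\mathcal O(t^{-1/2})$, $Eb=O(t^{-1/2})$ and $Eb^2=1+O(e^{-t/2})$.*

*(c) For $t,t'\ge0$, we have $\int\sqrt{g_tg_{t'}}\ge\exp\{-(t-t')^2/(1+t+t')\}$.*

*Proof.* The Laplace transform identifies $g_0$ as the density of the exit time of Brownian motion from $(-\frac12,\frac12)$. It has all moments and is stochastically larger than $g_t$, so $w=\mathcal O(1)$. It is also at most twice the density of the hitting time of $\frac12$. (Near zero, this is Lemma 1 of Choi and Román, 2017.) Hence

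$$g_t(w)\le(1+e^{-t})\,\phi_t(w),\qquad \phi_t(w)=(8\pi w^3)^{-1/2}e^{-(1/2-tw)^2/(2w)} .$$

Under the inverse Gaussian density $\phi_t$, we have $b^2\sim\chi^2_1$ (Shuster, 1968; the case $t=0$ is immediate). So $b=\mathcal O(1)$. Since $\int|g_t-\phi_t|\le2e^{-t}$, the Cauchy–Schwarz inequality gives the estimate of $Eb^2$.

Solving for $w$ gives $w^{-1/2}=b+\sqrt{b^2+2t}$ and, for $t>0$,

$$(2tw)^{\pm1/2}=\sqrt{1+b^2/(2t)}\mp b/\sqrt{2t}.$$

These yield the remaining $\mathcal O$-bounds. Differentiating the Laplace transform gives $E(tw)=\frac12\tanh(t/2)$, that is, $E(b\sqrt w)=1-F(t)$. Multiplying by $\sqrt{2t}$ and using $\sqrt{2tw}=1+\mathcal O(t^{-1/2})$ gives the estimate of $Eb$. The bound on $E[1/(2w)]$ follows from $1/(2w)=t+2b^2+2t(\frac12-tw)$.

For (c), put $\psi(x)=\log\cosh(x/2)$, $\bar t=(t+t')/2$ and $s=\sqrt{(t^2+t'^2)/2}$. By convexity,

$$-\log\int\sqrt{g_tg_{t'}}=\psi(s)-\tfrac12\psi(t)-\tfrac12\psi(t')\le\psi(s)-\psi(\bar t).$$

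Now use $\psi'(x)\le\min\{x/4,1/2\}$ and $s^2-\bar t^{\,2}=(t-t')^2/4$. $\square$

For a transition from $\beta$, define the vector $b$ by $b_i=(\frac12-\eta_iw_i)/\sqrt{w_i}$. Its entries differ from those of Lemma 5 by $2\eta_i^-\sqrt{w_i}$. So $b=\mathcal O(V)$, and $E(b_i\sqrt{w_i})=1-F(\eta_i)$ for either sign of $\eta_i$.

Let $P$ be the orthogonal projection onto the range of $\Omega^{1/2}A$. With an independent $\zeta\sim\mathrm N_N(0,\mathrm{Id})$ and $\xi=b+\zeta$, the normal draw can be written as

$$\Omega^{1/2}A\beta'=P\big(\tfrac12\Omega^{-1/2}1_N+\zeta\big),\qquad\text{equivalently}\qquad \Omega^{1/2}A(\beta'-\beta)=P\xi. \tag{8}$$

We also need to compare nearby states through their latent distributions. Lee and Zhang (2024) use this device for proper posteriors; here its dependence on the size of $\eta$ is essential. Set

$$\varrho(\beta,\beta')=\sum_i\frac{(\eta_i-\eta_i')^2}{1+|\eta_i|+|\eta_i'|},\qquad \Lambda(\beta)=\int[f(\beta)-\tilde f(w)]^2q(\beta,w)\,dw,$$

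where $f$ and $\tilde f$ are arbitrary measurable functions. Any two probability densities satisfy $\int\min\{g,g'\}\ge\frac12(\int\sqrt{gg'})^2$. Integrating $[f(\beta)-f(\beta')]^2\le2[f(\beta)-\tilde f(w)]^2+2[f(\beta')-\tilde f(w)]^2$ against $\min\{q(\beta,w),q(\beta',w)\}$ and using Lemma 5(c), we get

$$\min\{L(\beta),L(\beta')\}\,[f(\beta)-f(\beta')]^2\le4e^{2\varrho(\beta,\beta')}\,[\Lambda(\beta)+\Lambda(\beta')]. \tag{9}$$

### A.2. Proof of Lemma 1

(a) Since $|\eta_i'|\le w_i\eta_i'^2+1/(4w_i)$ and $P$ is a contraction, (8) gives $W(\beta')\le W+Y$, where

$$Y=\sum_i\Big(\frac1{2w_i}-|\eta_i|+\frac{\zeta_i}{\sqrt{w_i}}+\zeta_i^2\Big).$$

(Wang and Roy, 2018, use the projection in a similar way.) By Lemma 5 and the identity $1/(2w)-t=b/\sqrt w$, we have $EY\le C$ and $Y=\mathcal O(W^{1/2})$. The binomial theorem yields $KW^r\le W^r+CW^{r-1}$, and the moment bounds follow by induction on $r$.

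Next, $k_1(\beta\,|\,\beta')\le CE[\det(A^T\Omega A)^{1/2}\,|\,\beta']\le C$. By symmetry, $h_1(\beta,\cdot)\le C/L(\beta)$. This bound persists because $h_{m+1}(\beta,\cdot)=Kh_m(\beta,\cdot)$.

(b) We follow the method of Nash (1958). The required inequality comes from averaging over translations, an idea of Coulhon and Saloff-Coste (1993). Let $f\in L^1(\nu)\cap L^2(\nu)$ and $\tilde f(w)=E[f(\beta')\,|\,w]$. Then $\int\Lambda\,d\beta=\mathcal E(f):=\langle f,f-Kf\rangle$. We claim that, for every integer $n\ge1$,

$$\|f\|_2^2\le Cn^2\mathcal E(f)+Cn^{-2d}\|f\|_1^2 . \tag{10}$$

We first reduce to the set $G=\{V\le2(N+1)\}$. On $\mathcal C$ we have $V\le N+1$. So for $\beta\notin G$, convexity gives $|\nabla V(\beta)|\operatorname{dist}(\beta,\mathcal C)\ge V(\beta)/2$, and (2) gives $|\nabla V(\beta)|\ge c$. The Hessian of $V$ is bounded. Hence there is a fixed $\epsilon>0$ such that one of the $2p$ coordinate steps of length $\epsilon$ lowers $V$ by at least $c$. Let $T\beta$ be the result of the first such step, and let $T\beta=\beta$ on $G$. By (9), $\|f-f\circ T\|_2^2\le C\mathcal E(f)$.

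Let $\sigma_G(\beta)$ be the first $j\ge0$ with $T^j\beta\in G$. The displacement $T^j\beta-\beta$ takes at most $(2j+1)^p$ values, and $L(\beta)\le e^{-cj}L(T^j\beta)$ on $\{\sigma_G\ge j\}$. So for any $\varphi$,

$$\|1_{\{\sigma_G\ge j\}}\,\varphi\circ T^j\|_2^2\le(2j+1)^pe^{-cj}\|\varphi\|_2^2 .$$

Apply this to each term of

$$f=\sum_{j\ge0}1_{\{\sigma_G=j\}}(f1_G)\circ T^j+\sum_{j\ge0}1_{\{\sigma_G>j\}}(f-f\circ T)\circ T^j$$

to obtain $\|f\|_2^2\le C\int_Gf^2\,d\beta+C\mathcal E(f)$.

Now let $B_1$ be a ball in $\mathcal D$ on which $a_i^Tv\ge1$ for all $i\in J$, and let $B_2$ be the unit ball of $\mathcal D^\perp$. For $\beta\in G$, $v\in B_1$ and $v'\in B_2$, consider the path

$$\beta,\quad\beta+v,\quad\beta+4v,\quad\dots,\quad\beta+n^2v,\quad\beta+n^2v+v' .$$

We have $L\ge c$ along this path. At $\beta+j^2v$, the margins $\eta_i$ with $i\in J$ are at least $j^2-C$, and those with $i\in I$ have not changed. So consecutive points have $\varrho\le C$. By (9), the Cauchy–Schwarz inequality and translation invariance,

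$$\int_G[f(\beta)-f(\beta+n^2v+v')]^2d\beta\le Cn^2\mathcal E(f).$$

Let $\bar f(\beta)$ be the average of $f(\beta+n^2v+v')$ over $B_1\times B_2$. Then $\int_G(f-\bar f)^2d\beta\le Cn^2\mathcal E(f)$. Moreover, $\sup_G|\bar f|\le Cn^{-2d}\|f\|_1$ and $\int_G|\bar f|\,d\beta\le C\|f\|_1$. This proves (10).

Put $e_m=\|h_m(\beta,\cdot)\|_2^2$. Since $K^2\le K$, we have $e_m-e_{m+1}\ge\mathcal E(h_m(\beta,\cdot))$. Take the smallest $n$ for which the last term of (10) is at most $e_m/2$. This gives

$$e_{m+1}\le e_m-c\min\{e_m,e_m^{1+1/d}\}.$$

As $e_1\le Ce^{V(\beta)}$, we have $e_m\le1$ after at most $CV(\beta)$ steps. From then on, $e_m^{-1/d}$ increases by at least $c/d$ at each step. $\square$

### A.3. Proof of Lemma 2

(a) We have $\delta^{-s}\le\sum_{i\in J}\max\{1,\eta_i\}^{-s}$. Fix $i\in J$, and use the linear coordinates $(\eta_i,\theta^\circ,\gamma)$, where $\theta^\circ$ is the projection of $\theta$ onto the $(d-1)$-dimensional space $\mathcal D\cap a_i^\perp$. By (2),

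$$V^r(1+W/t)^r\omega_t\le C\exp\{-c(|\gamma|+\eta_i^-+|\eta_i|/t+|\theta^\circ|/t)\}.$$

After multiplication by $\max\{1,\eta_i\}^{-s}$, the three integrals are $O(t^{1-s})$, $O(t^{d-1})$ and $O(1)$.

(b) Substitute $\theta=tv$. Then $Le^{-S/(2t)}$ converges almost everywhere to $L_I(\gamma)1_{\mathcal C}(v)e^{-S(v)/2}$. By (3) it is dominated by $Ce^{-c|\gamma|-c|v|}$, so it converges in $L^1$.

(c) By (2) and (3), $L\,|e^{-S/(2m)}-e^{-H/(2m)}|\le CV\omega_m/m$. Parts (a) and (b) now give the first claim.

For the second, the divergence in $\theta$ of the vector field $\theta Le^{-S/(2t)}$ integrates to zero. Thus

$$\frac1{2t}\int S(\theta)\,d\mu_t=d+\sum_{i\in J}\int a_i^T\theta\,[1-F(\eta_i)]\,d\mu_t .$$

We have $|a_i^T\theta|\le|\eta_i|+CV$. Considering the cases $\eta_i\ge1$ and $\eta_i<1$ separately shows that

$$|a_i^T\theta|\,[1-F(\eta_i)]\le CV/\delta,\qquad i\in J. \tag{11}$$

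So the sum is $O(t^{-1/2})$, by (a) with $s=1/2$. Finally, $|S(\beta)-S(\theta)|\le CV$. $\square$

### A.4. Proof of Lemma 3

A subscript $J$ on a vector, or on $A$, means that the rows in $I$ are set to zero. Let $\vartheta=\Omega^{1/2}A\theta$, which lies in the range of $P$ and vanishes on $I$. Then

$$\tfrac12\Omega^{-1/2}(1_N)_J=\vartheta+\tilde b,\qquad \tilde b:=b_J+\Omega^{1/2}A_J\gamma .$$

By (8),

$$\Delta=2\vartheta^T\xi+2\tilde b^TP\xi . \tag{12}$$

Lemma 5 gives $\xi=\mathcal O(V)$, $\tilde b=\mathcal O(V)$ and $\vartheta=\mathcal O(VW^{1/2})$. Hence $\Delta=\mathcal O(V^2W^{1/2})$, which proves the third claim. By (11),

$$E\,\vartheta^T\xi=\sum_{i\in J}a_i^T\theta\,[1-F(\eta_i)]=O(V/\delta). \tag{13}$$

These bounds prove the first two claims when $\delta=1$. So assume that $\eta_i\ge\delta>1$ for all $i\in J$.

By Lemma 5(b), $\vartheta_i=\sqrt{\eta_i/2}+\mathcal O(V)$ for $i\in J$. Thus

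$$\Delta=\sum_{i\in J}\sqrt{2\eta_i}\,\xi_i+\mathcal O(V^2).$$

The summands are independent, with means $O(1)$ and second moments $4\eta_i+O(1)$. Therefore $E\Delta^2=4S+O(V^4W^{1/2})$. This proves the second claim, because $\delta\le W$.

It remains to evaluate $E\,\tilde b^TP\xi$. Let $P_0$ be the orthogonal projection onto $\Omega^{1/2}A\mathcal D$. It has rank $d$, involves only the coordinates in $J$, and depends only on $(w_i)_{i\in J}$. If $d=p$, then $P=P_0$. Otherwise, each vector in the range of $P-P_0$ has the form $(\mathrm{Id}-P_0)\Omega^{1/2}Av$ with $v\in\mathcal D^\perp$. Its $J$-part has norm at most $C|v|\max_{i\in J}\sqrt{w_i}$. By Proposition 1, its $I$-part has norm at least $c|v|\min_{i\in I}\sqrt{w_i}$. Since $|\eta_i|\le CV$ on $I$, the ratio of these bounds is $\mathcal O(V\delta^{-1/2})$.

Now $\tilde b$ is supported on $J$, and $\tilde b-b_J=\mathcal O(V\delta^{-1/2})$. Hence

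$$\tilde b^TP\xi=b_J^TP_0\xi+\mathcal O(V^3\delta^{-1/2}).$$

Let $\bar P_0$ be the nonrandom projection obtained by replacing $w_i$ with $1/(2\eta_i)$ for $i\in J$. The matrix $D=\operatorname{diag}(\sqrt{2\eta_iw_i})_{i\in J}$ maps the range of $\bar P_0$ onto that of $P_0$. Consequently,

$$\|P_0-\bar P_0\|\le\|(\mathrm{Id}-P_0)\bar P_0\|+\|(\mathrm{Id}-\bar P_0)P_0\|\le\|D-\mathrm{Id}\|+\|D^{-1}-\mathrm{Id}\|=\mathcal O(\delta^{-1/2}). \tag{14}$$

Finally, Lemma 5(b) gives $E\,b_J^T\bar P_0\xi=\operatorname{tr}(\bar P_0\,Eb_Jb_J^T)=d+O(\delta^{-1/2})$. With (12) and (13), this proves the first claim. $\square$

### A.5. Proof of Lemma 4

Here constants may depend on $\varepsilon$. By Lemma 2(b), there are a compact convex subset $\mathcal K$ of the relative interior of $\mathcal C$ and a number $R$ such that the convex set

$$\mathcal B=\{\theta+\gamma:\theta\in m\mathcal K,\ |\gamma|\le R\}$$

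has $\mu_m(\mathcal B)\ge1-\varepsilon$ for large $m$. Its volume is at most $Cm^d$. On $\mathcal B$, for large $m$, we have $L\ge c$, $cm^{-d}\le u_m\le Cm^{-d}$, and $\eta_i\ge cm$ for $i\in J$.

Let $n=\lceil\sqrt m\rceil$. For $\beta,\beta'\in\mathcal B$, put $\beta_j=(1-j/n)\beta+(j/n)\beta'$. Consecutive points have $\varrho\le C$, so (9) gives

$$[f(\beta)-f(\beta')]^2\le Cn\sum_{j=0}^n\Lambda(\beta_j).$$

Changing variables in whichever endpoint has coefficient at least $1/2$ shows that $\iint_{\mathcal B^2}\Lambda(\beta_j)\le2^p\operatorname{vol}(\mathcal B)\int_{\mathcal B}\Lambda$. Therefore

$$\operatorname{Var}_{\mu_m}f\le\varepsilon+Cm^{-2d}\iint_{\mathcal B^2}[f(\beta)-f(\beta')]^2\le\varepsilon+Cm\int\Lambda u_m\,d\beta .$$

The last integral equals $E[f(\beta)-\tilde f(w)]^2$. $\square$

## Appendix B: Proofs of the remaining results

*Proof of Corollary 2.* Given $w$, the two algorithms draw from normal distributions whose log density ratio has gradient $\beta'/\tau^2$. The covariance used by $K_\tau$ is at most $\Sigma$. By the Gaussian logarithmic Sobolev inequality, the relative entropy of the flat-prior draw with respect to the other is at most $\|\Sigma\|\,E(|\beta'|^2\,|\,w)/(2\tau^4)$.

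Lemmas 5 and 1 give $\|\Sigma\|=\mathcal O(W)$ and $|\beta'|=\mathcal O(W)$. By the chain rule and Lemma 1(a), the relative entropy between the two laws of the first $m$ steps is at most $Cm^4/\tau^4$. Now apply Pinsker's inequality and Theorem 1. $\square$

From here on, constants may depend on the starting point and on the functions considered. The Cauchy–Schwarz inequality and Lemma 1(b) give

$$h_m(\beta,\beta')=\big\langle h_{\lfloor m/2\rfloor}(\beta,\cdot),h_{\lceil m/2\rceil}(\beta',\cdot)\big\rangle\le Cm^{-d}\quad\text{if }m\ge3\kappa\max\{V(\beta),V(\beta')\}. \tag{15}$$

Combining this with Lemma 1(a), we get $h_m(\beta,\cdot)\le Cm^{-d}e^{V/2}$ everywhere. It follows that, for all $r\ge0$ and $\varepsilon>0$,

$$E\,V^r(\beta^{(m)})\le Cm^\varepsilon,\qquad E\,(V^r/\delta)(\beta^{(m)})\le Cm^{\varepsilon-1}. \tag{16}$$

To see this, let $t=m^{1+\varepsilon'}$ with $\varepsilon'$ small. By Lemma 2(a), the set $\{W\le t\}$ contributes at most $Cm^{-d}t^{d-s}$ to the mean of $V^r\delta^{-s}$. Take $s=0$ for the first bound, and $s$ close to $1$ for the second. By Lemma 1(a) and $V\le CW$, the contribution of $\{W>t\}$ decays faster than any power of $m$.

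*Proof of Theorem 2.* Write $h_m=h_m(\beta,\cdot)$ and $G_m=\{3\kappa V\le m\}$. On $G_m$, both $h_m$ and $u_m$ are at most $Cm^{-d}$. So Theorem 1 and Lemma 2(c) give $\int_{G_m}(h_m-u_m)^2d\nu=o(m^{-d})$. On the complement,

$$\int_{G_m^c}h_m^2\,d\nu\le C\Pr(\beta^{(m)}\notin G_m),\qquad \int_{G_m^c}u_m^2\,d\nu=\frac{Z_{m/2}}{Z_m^2}\,\mu_{m/2}(G_m^c).$$

Both are $o(m^{-d})$, by (16) and Lemma 2. Thus $\|h_m-u_m\|_2^2=o(m^{-d})$ for every starting point. With $j=\lfloor m/2\rfloor$ and $l=\lceil m/2\rceil$, we conclude that

$$h_m(\beta,\beta')=\langle u_j,u_l\rangle+o(m^{-d})=\frac{Z_{jl/m}}{Z_jZ_l}+o(m^{-d})=\frac{1+o(1)}{zm^d}.$$

If $d\ge2$, then (15) shows that the expected number of visits to any bounded set is finite. If $d=1$, Fatou's lemma gives $\sum_mK^m(\beta,B)=\infty$ for every $B$ of positive Lebesgue measure, so the chain is recurrent. A recurrent chain visits such a $B$ infinitely often, almost surely, from almost every starting point (Meyn and Tweedie, 2009, Chapter 9). Since $K(\beta,\cdot)$ is absolutely continuous, this holds from every starting point. The invariant measure $\nu$ is infinite, so the chain is null. $\square$

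Let $K_*$ be PS&W's operator for the reduced model, or the identity if $d=p$. The separated observations perturb the update of $\gamma$ by an amount of order $\delta^{-1/2}$, which by itself would be too large for a CLT. The next lemma shows that the leading term cancels.

**Lemma 6.** *If $\varphi$ is measurable on $\mathcal D^\perp$ with polynomial growth, then there is $r$ such that*

$$\big|E[\varphi(\gamma')\,|\,\beta]-K_*\varphi(\gamma)\big|\le CV^r/\delta .$$

*Proof.* Assume $d<p$, since otherwise there is nothing to prove. Let $v=\gamma'-\gamma$, and let $R$ be the restriction of $(\mathrm{Id}-P_0)\Omega^{1/2}A_J$ to $\mathcal D^\perp$. Then $\|R\|=\mathcal O(\delta^{-1/2})$.

Given $w$, the density of $\beta'$ is proportional to $\exp\{-|\Omega^{1/2}A(\beta'-\beta)-b|^2/2\}$. Integrating out $\theta'$ shows that the density of $\gamma'$ is proportional to

$$\phi_*(\gamma')\exp\big\{s\,b_J^TRv-s^2|Rv|^2/2\big\} \tag{17}$$

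with $s=1$. Here $\phi_*$ is the normal density that the reduced algorithm uses given $(w_i)_{i\in I}$. Its covariance $\Sigma_*$ satisfies $\|\Sigma_*\|=\mathcal O(V)$.

For $s\in[0,1]$, let $\psi(s)$ be the mean of $\varphi$ under the normalization of (17). Then $E\psi(0)=K_*\varphi(\gamma)$ and $E\psi(1)=E[\varphi(\gamma')\,|\,\beta]$. Under each of these normal laws, $v$ has covariance at most $\Sigma_*$ and mean of norm at most $C\|\Sigma_*\|\,|b|\max_i\sqrt{w_i}$. Differentiating twice therefore bounds $|\psi''(s)|$ by $\|R\|^2$ times a polynomial in $|\gamma|$, $|b|$, $\|\Sigma_*\|$ and $\max_iw_i$. Hence $E\sup_s|\psi''(s)|\le CV^r/\delta$.

Next, $\psi'(0)=b_J^TR\operatorname{Cov}_{\phi_*}(v,\varphi)$. The covariance depends only on $(w_i)_{i\in I}$ and is $\mathcal O(V^r)$. The factor $b_J^TR$ depends only on $(w_i)_{i\in J}$. By independence, it suffices to show that $E\,b_J^TR=O(V/\delta)$.

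This is clear if $\delta=1$. If $\delta>1$, then (14) and Lemma 5(b) give $R=\bar R+\mathcal O(\delta^{-1})$, where $\bar R$ is nonrandom with norm $O(\delta^{-1/2})$. Since $b_J=\mathcal O(1)$ and $Eb_J=O(\delta^{-1/2})$, the claim follows. $\square$

*Proof of Theorem 3.* (a) The reduced posterior is proper, so the reduced chain is geometrically ergodic (Wang and Roy, 2018). Being reversible, it has norm $\rho<1$ on the mean-zero functions in $L^2(\pi_*)$ (Roberts and Rosenthal, 1997). Assume without loss of generality that $\pi_*f_*=0$. Lemma 1(a), applied to the reduced model, gives

$$|K_*^nf_*(\gamma)|\le C\min\{(1+|\gamma|+n)^r,\ e^{C|\gamma|}\rho^{n-1}\},\qquad n\ge1 .$$

Hence $\varphi=\sum_{n\ge0}K_*^nf_*$ has polynomial growth and solves $\varphi-K_*\varphi=f_*$. Also $\sigma^2=\pi_*v_*$, where $v_*=K_*\varphi^2-(K_*\varphi)^2$ has polynomial growth.

Define martingale differences by $D_m=\varphi(\gamma^{(m+1)})-E[\varphi(\gamma^{(m+1)})\,|\,\beta^{(m)}]$, and write

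$$f(\beta^{(m)})=D_m+\varphi(\gamma^{(m)})-\varphi(\gamma^{(m+1)})+r_m . \tag{18}$$

Estimability, Lemma 6 and (16) give $E|r_m|\le Cm^{\varepsilon-1}$ for every $\varepsilon>0$. By (16), every moment of $D_m$ and of $\varphi(\gamma^{(m)})$ is $O(m^\varepsilon)$. Summing (18) shows that $\bar f_M\to\pi_*f_*$ in probability, for every estimable $f$.

By Lemma 6 applied to $\varphi$ and $\varphi^2$, the conditional variance $s_m=E[D_m^2\,|\,\beta^{(m)}]$ is itself an estimable function of $\beta^{(m)}$, with associated function $v_*$. So $M^{-1}\sum_{m\le M}s_m\to\sigma^2$ in probability. Also $M^{-2}\sum_{m\le M}ED_m^4\to0$. These two conditions imply the martingale CLT (Hall and Heyde, 1980, Corollary 3.1). The other terms of (18) sum to $o_P(\sqrt M)$, which proves the CLT for $\bar f_M$.

Now let $M=n^2$. Let $T_j$ and $U_j$ be the sums of $f(\beta^{(m)})$ and of $D_m$ over the $j$th batch. The batch means estimator is

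$$\frac n{n-1}\Big(n^{-2}\sum_{j=1}^nT_j^2-n\bar f_M^{\,2}\Big).$$

We have $n\bar f_M^{\,2}=o_P(1)$, and (18) gives $\sum_j(T_j-U_j)^2=O_P(n^{1+\varepsilon})$. The variables $U_j^2-\sum_{m\in\text{batch }j}s_m$ are martingale differences in $j$. Their second moments are $O(n^{2+\varepsilon})$ by Burkholder's inequality, so their sum is $o_P(n^2)$. Thus $n^{-2}\sum_jU_j^2\to\sigma^2$ in probability, and the same holds with $T_j$ in place of $U_j$.

(b) If $x\perp\mathcal D$, then $f$ is a bounded function of $\gamma$. Suppose that $x^Tv$ is nonnegative on $\mathcal C$ and not identically zero. Farkas' lemma gives $x^T\beta=\sum_{i\in J}\lambda_i\eta_i+O(|\gamma|)$, where the $\lambda_i\ge0$ are not all zero. So $x^T\beta\ge c\delta-CV$ when $\delta>1$, and hence $1-f\le CV/\delta$ everywhere. The nonpositive case is symmetric.

Suppose now that both signs occur, so that $\bar p=\Pr(x^T\Theta>0)\in(0,1)$. Write $f_m=f(\beta^{(m)})$. Corollary 1 gives $Ef_m\to\bar p$. Theorem 1, applied from time $j$, and Lemma 1(a) give $|\operatorname{Cov}(f_j,f_m)|\le C(j/m)^\alpha$ for $j\le m$. So the logarithmic average has variance $O(1/\log M)$, and it converges almost surely along $M=\lceil e^{n^2}\rceil$. Since $0\le f\le1$, it converges along the whole sequence.

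Finally, suppose that $\bar f_M$ has a limit in probability. By Corollary 1, $E[\bar f_M\,|\,\beta^{(0)},\dots,\beta^{(j)}]\to\bar p$ for every $j$, so the limit is the constant $\bar p$. Then for each $\varepsilon>0$, the average $\bar f_{m,\varepsilon}$ of $f_{m+j}$ over $1\le j\le\varepsilon m$ also tends to $\bar p$.

Choose a Lipschitz function $\chi:\mathbb R^p\to[0,1]$, compactly supported in $\{\beta:x^T\beta>0\}$, with $E\chi(\Theta)^2>\bar p^2$. Put $\chi_m(\beta)=\chi(\beta/m)$, so that $f\ge\chi_m-o(1)$ uniformly. By (8), $|\beta'-\beta|=\mathcal O(VW^{1/2})$. Reversibility and Lemma 2(a) then give

$$\mathcal E(\chi_m)\le Cm^{-2}\int_{W\le Cm}V^2W\,d\nu\le Cm^{d-1}.$$

Since $\mathrm{Id}-K^j\le j(\mathrm{Id}-K)$, the Cauchy–Schwarz inequality and Lemma 1(b) yield

$$E\big|\chi_m(\beta^{(m+j)})-\chi_m(\beta^{(m)})\big|\le\|h_m(\beta^{(0)},\cdot)\|_2\,[2j\,\mathcal E(\chi_m)]^{1/2}\le C\sqrt{j/m}.$$

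Therefore $\liminf_mE\bar f_{m,\varepsilon}^{\,2}\ge E\chi(\Theta)^2-C\sqrt\varepsilon$. For small $\varepsilon$ this exceeds $\bar p^2$, a contradiction. $\square$
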